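# Reliable Links Can Slow Down Asynchronous Frank-Wolfe Charging of Electric Vehicles

Claude

*Autonomous unpublished manuscript*

***Abstract*— In asynchronous Frank-Wolfe charging, every electric vehicle (EV) applies a common step size unless its update is lost. If updates succeed independently with probability at least $\alpha$, the known bound on the expected cost error after $K$ rounds is $\mathcal O(1/(\alpha^2K))$. It improves to $\mathcal O(1/(\alpha K))$ if all probabilities equal $\alpha$. Two examples show that the extra factor $1/\alpha$ cannot be removed. The first is a convex quadratic program over a product of polytopes, where one block is lossless and the others succeed with probability $\alpha\le1/6$. For $K\ge\alpha^{-3}$, with probability 0.9, every sequence of common step sizes leaves an error of $\Omega(1/(\alpha^2K))$. The second is a charging instance run with the step size $2/(\alpha k+2)$, for small $\alpha$ and $K$ above a constant times $\alpha^{-5}$. All its links succeed with probability $2\alpha$, and making some of them lossless halfway through raises the expected error from $\mathcal O(1/(\alpha K))$ to $\Omega(1/(\alpha^2K))$. Both examples have bounded curvature, and their sizes grow with $1/\alpha$ and $K$.**

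## I. Introduction

Charging a large EV fleet without creating load peaks calls for coordination, which is preferably carried out in a decentralized fashion [1]. In the Frank-Wolfe protocol of [2], an aggregator broadcasts a ranking of the time slots, and each vehicle moves its profile toward the cheapest ones. Zhang, Kekatos, and Giannakis [3] allow updates to be lost at random. Assuming only a lower bound $\alpha$ on the success probabilities, they prove that the step size $2/(\alpha k+2)$ yields an expected error of order $1/(\alpha^2K)$ after $K$ rounds.

This scheme is a randomized block Frank-Wolfe method. Under uniform sampling, such methods attain the order $1/(\alpha K)$ [4]–[6]. Nonuniform sampling with a line search per block is studied in [7]. With block-specific step sizes, the rate is linear in the longest wait between two updates of a block [8]. The observation that a shared step size can impede progress on differently scaled blocks goes back to [9]. As for lower bounds, the sparsity argument of [10], [11] gives $\Omega(1/K)$, and hence $\Omega(1/(\alpha K))$ for a block updated $\alpha K$ times. A gap of $1/\alpha$ thus remains. One might attribute it to the analysis, since otherwise delivering more updates would have to do harm.

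This work closes the gap in favor of the upper bound, in two settings. For general quadratic programs with $\alpha\le1/6$ and $K\ge\alpha^{-3}$, Proposition 2 shows that no common step sizes improve on $1/(\alpha^2K)$. This covers line search, and even steps chosen with all losses known in advance. For the charging problem with the step size of [3], small $\alpha$, and $K$ above a constant times $\alpha^{-5}$, Proposition 3 shows that repairing some links halfway through can inflate the error by a factor of order $1/\alpha$.

As in [10], [11], both examples use a simplex whose vertices can be added only one at a time. Here, the resulting ripples are produced by the reliable blocks, and they keep steering the unreliable blocks away from the optimum.

Section II treats general quadratic programs. Section III states the charging problem and constructs the fleet, which is analyzed in Section IV. Section V concludes.

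*Notation.* Boldface letters denote vectors and matrices, and calligraphic letters denote sets. The norm $\|\cdot\|$ is Euclidean, $\|\mathbf v\|_{\mathbf A}^2:=\mathbf v^\top\mathbf A\mathbf v$, and $|\mathbf v|$ is taken entrywise. Vector $\mathbf e_t$ is the $t$-th unit vector, and $\mathbb I[\cdot]$ is the indicator of a statement.

## II. The Asynchronous Frank-Wolfe Algorithm

Consider minimizing the convex function $f(\mathbf x)=\frac12\mathbf x^\top\mathbf A\mathbf x+\mathbf b^\top\mathbf x$ over a product of polytopes $\mathcal X=\mathcal X_1\times\cdots\times\mathcal X_N$. Define the error and the curvature constant as

$$h(\mathbf x):=f(\mathbf x)-\min_{\mathcal X}f,\qquad C_f:=\max_{\mathbf x,\mathbf x'\in\mathcal X}\|\mathbf x-\mathbf x'\|_{\mathbf A}^2 .$$

In round $k\geq0$, the *response* of block $n$ is a vertex $\mathbf s_n^k$ minimizing $\mathbf s^\top\nabla_nf(\mathbf x^k)$ over $\mathcal X_n$. Ties are broken arbitrarily, but in the same way for identical blocks with identical gradients. The update is

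$$\mathbf x_n^{k+1}=\mathbf x_n^k+\xi_n^k\gamma_k(\mathbf s_n^k-\mathbf x_n^k)\tag{1}$$

where $\gamma_k\in[0,1]$ is common to all blocks. The $\xi_n^k$ are independent Bernoulli variables with means $\alpha_n^k\in[\alpha,1]$.

The next bound is that of [3, Prop. 3] and [6, Th. 1], and its proof is recalled for completeness. Reference [3] writes the squared diameter of $\mathcal X$ in place of $C_f$; the underlying descent inequality requires the latter.

**Proposition 1.** *If $\gamma_k=2/(\alpha k+2)$, then for $K\ge1$*

$$\mathbb E[h(\mathbf x^K)]\le\frac{4(1-\alpha)h(\mathbf x^0)+2KC_f}{(\alpha K+2-\alpha)^2}.\tag{2}$$

*If all $\alpha_n^k$ equal some $\bar\alpha\in[\alpha,1]$, then $C_f$ can be replaced by $\bar\alpha C_f$.*

*Proof.* Let $\mathbf v_n$ be $\mathbf s_n^k-\mathbf x_n^k$ padded with zeros. The numbers $-\mathbf v_n^\top\nabla f(\mathbf x^k)$ are nonnegative and sum to at least $h(\mathbf x^k)$. Conditioned on the past, it follows that

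$$\mathbb E[h(\mathbf x^{k+1})]\le(1-\alpha\gamma_k)h(\mathbf x^k)+\tfrac12\gamma_k^2\,\mathbb E\Big\|\sum_n\xi_n^k\mathbf v_n\Big\|_{\mathbf A}^2 .$$

Any combination of the $\mathbf v_n$ with coefficients in $\{0,\pm1\}$ is a difference of feasible points. The last expectation is hence at most $C_f$, and averaging over random signs gives $\sum_n\|\mathbf v_n\|_{\mathbf A}^2\le C_f$. For equal probabilities, the expectation is

$$\bar\alpha^2\Big\|\sum_n\mathbf v_n\Big\|_{\mathbf A}^2+\bar\alpha(1-\bar\alpha)\sum_n\|\mathbf v_n\|_{\mathbf A}^2\le\bar\alpha C_f .$$

Divide the recursion by $\gamma_k^2$, use $(1-\alpha\gamma_k)/\gamma_k^2\le1/\gamma_{k-1}^2$ for $k\ge1$, and telescope. □

The examples are built from *groups*. A group with set $\mathcal Y$ comprises $R$ blocks, each having feasible set $\mathcal Y/R$. Its members share their initial point and success probabilities $\alpha^k$, and enter the cost only through their sum $\mathbf y\in\mathcal Y$. They therefore have a common response $\mathbf s^k/R$. Neither $C_f$ nor the optimal cost depends on $R$. Define the *averaged trajectory* by

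$$\bar{\mathbf y}^{k+1}=\bar{\mathbf y}^k+\alpha^k\gamma_k(\mathbf s^k-\bar{\mathbf y}^k),\qquad\bar{\mathbf y}^0=\mathbf y^0.\tag{3}$$

**Lemma 1.** *Fix $K$, $\epsilon>0$, and finitely many groups. If $R$ is large enough, then with probability at least 0.9, $\|\mathbf y^k-\bar{\mathbf y}^k\|\le\epsilon$ for all groups and all $k\le K$, simultaneously for all sequences of step sizes and responses.*

*Proof.* Fix such sequences. For $\sigma\in\{0,1\}^K$, let $\mathbf y^k(\sigma)\in\mathcal Y$ be $R$ times the iterate of a member with success pattern $\sigma$. Let $\pi(\sigma)$ be the probability of this pattern, and $\hat\pi(\sigma)$ its frequency in the group. Then $\mathbf y^k=\sum_\sigma\hat\pi(\sigma)\mathbf y^k(\sigma)$, while independence across rounds gives $\bar{\mathbf y}^k=\sum_\sigma\pi(\sigma)\mathbf y^k(\sigma)$. Their distance is at most $\max_{\mathbf y\in\mathcal Y}\|\mathbf y\|\sum_\sigma|\hat\pi(\sigma)-\pi(\sigma)|$. This bound does not involve the sequences, and vanishes in probability as $R\to\infty$. □

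It is shown next that one lossless block suffices to make (2) tight, whatever the step sizes.

**Proposition 2.** *Let $0<\alpha\le1/6$ and $K\ge\alpha^{-3}$. There is a convex quadratic program over a product of polytopes, with $C_f\le14$ and $h(\mathbf x^0)\le1$, having the following property. If its first block has success probability 1 and all others have $\alpha$, then with probability at least 0.9*

$$h(\mathbf x^K)\ge10^{-9}\,\frac{C_f}{\alpha^2K}$$

*simultaneously for all $\gamma_0,\ldots,\gamma_{K-1}\in[0,1]$.*

*Proof.* Set

$$\delta:=\frac{10^{-4}}{\alpha^2K},\qquad\omega:=\frac{625\,\delta}{\alpha}\le\frac1{16},\qquad\epsilon:=\frac{10^{-5}\delta}{\sqrt K}$$

and take an integer $M\ge9/\epsilon^2$. Let $\mathcal Q\subset\mathbb R^M$ be a polytope lying between the centered balls of radii $1/2$ and $1$. The lossless block is a vector $\mathbf u$ in the unit simplex of $\mathbb R^M$. The other blocks form a group whose sum $(\mathbf q,z)$ ranges over $\{(\mathbf q,z):0\le z\le1,\ \mathbf q\in z\mathcal Q\}$. The cost is

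$$f=\tfrac12\|\mathbf u-\mathbf q\|^2+\tfrac12\|\mathbf u\|^2+\delta z .$$

Start from the uniform $\mathbf u^0$ and $(\mathbf q^0,z^0)=(\mathbf 0,1)$. Then $C_f\le(\sqrt2+2)^2+2\le14$ and $0\le\min f\le1/M$, so $h(\mathbf x^0)\le1$. The goal is to keep $z$ bounded away from zero.

Work on the event of Lemma 1, and let $\mathbf r^k:=\mathbf u^k-\bar{\mathbf q}^k$. The lossless block responds with $\mathbf e_{j_k}$, where $j_k$ indexes a smallest entry of $2\mathbf u^k-\mathbf q^k$. The average entry is at most $3/\sqrt M\le\epsilon$, and thus

$$2u^k_{j_k}\le\bar q^k_{j_k}+2\epsilon.\tag{4}$$

The group responds either with $(\mathbf v^k,1)$ for some $\mathbf v^k\in\mathcal Q$, or with $(\mathbf 0,0)$. Call the round *active* or *idle*, respectively. In an idle round, $\mathbf v^\top(\mathbf u^k-\mathbf q^k)\le\delta$ for all $\mathbf v\in\mathcal Q$. Hence $\|\mathbf u^k-\mathbf q^k\|\le2\delta$ and $\|\mathbf r^k\|\le3\delta$.

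*Step 1: Ripples must be canceled by active rounds.* Let $k<l$ be idle rounds, and let $W$ be the sum of the step sizes of the active rounds between them. Let $\mathcal I\subseteq[k,l)$ be such that, for every $i\in\mathcal I$, the steps in $[k,l)$ other than $\gamma_i$ sum to at most $1/4$. The claim is that

$$\Big(\sum_{i\in\mathcal I}\gamma_i^2\Big)^{1/2}\le20\delta+4\alpha W.\tag{5}$$

Define $\mathbf g:=|\mathbf r^k|+\alpha\sum_i\gamma_i|\mathbf v^i|$, summing over the active rounds in $[k,l)$. Then $\|\mathbf g\|\le3\delta+\alpha W$. By (3) and $\mathbf u^k\ge\mathbf 0$, it holds entrywise that $\bar{\mathbf q}^i\le\mathbf u^k+\mathbf g$ for $k\le i\le l$.

Take $i\in\mathcal I$ and $j=j_i$. Since $u_j^i\ge\frac34u_j^k$, inequality (4) gives $\frac32u_j^k\le u_j^k+g_j+2\epsilon$. Therefore $u_j^k\le2g_j+4\epsilon$ and $\bar q_j^l\le3g_j+4\epsilon$. Each step in $\mathcal I$ retains at least $3/4$ of its weight in $\mathbf u^l$, so

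$$\frac34\sum_{i\in\mathcal I:\,j_i=j}\gamma_i\le u_j^l\le|r_j^l|+3g_j+4\epsilon .$$

Take Euclidean norms over these at most $K$ indices $j$. The left side yields at least $\frac34(\sum_{i\in\mathcal I}\gamma_i^2)^{1/2}$. The right side yields at most $12\delta+3\alpha W+4\epsilon\sqrt K\le15\delta+3\alpha W$, which proves (5).

*Step 2: Active rounds carry a fixed share of the steps.* Call an idle round *long* if its step is at least $\alpha\delta$, and *short* otherwise. For a range of rounds, let $W$, $S$, and $V$ be the sums of its active, short, and long steps.

An *epoch* starts at an idle round, runs until its long steps sum to at least $\omega$, and ends just before the next idle round. Every epoch that is followed by an idle round satisfies

$$V\le1250\,(W+S).\tag{6}$$

Suppose otherwise, and let $\gamma_*$ be its last long step, so that $\omega\le V<\omega+\gamma_*$.

- If $\gamma_*<\omega$, then $W+S<\omega/625=\delta/\alpha$, and all steps of the epoch sum to less than $1/4$. Apply (5) to its long rounds. The left side is at least $\sqrt{\alpha\delta\omega}=25\delta$, whereas the right side is below $24\delta$.
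- If $\gamma_*\ge\omega$, then $W+S<\gamma_*/625$, and the other steps sum to less than $1/4$. Apply (5) to this round alone. Since $\delta\le\gamma_*/625$, it gives $\gamma_*\le24\gamma_*/625$.

Both cases are contradictory, so (6) holds. Any range of consecutive rounds splits into initial active rounds, such epochs, and a remainder with $V<\omega+1$. Every range thus satisfies

$$W+S+V\le1251\,(W+S)+2,\qquad\alpha S\le\alpha^2\delta K=10^{-4}.\tag{7}$$

*Step 3: The error persists.* By (3), $\bar z^{k+1}-\bar z^k=\alpha\gamma_k(\mathbb I[k\text{ active}]-\bar z^k)$. Let $\zeta:=1/1251$, and let $k$ be the last index up to $K$ with $\bar z^k\ge\zeta$. If $k<K$, then $\bar z^{k+1}\ge(1-\alpha)\zeta$. Summing over the subsequent rounds and using (7) provides

$$\bar z^K\ge(1-\alpha)\zeta+\alpha\big(W-\zeta(W+S+V)\big)\ge(1-3\alpha)\zeta-10^{-4}.$$

Whether or not $k<K$, it follows that $\bar z^K\ge2.9\cdot10^{-4}$. Consequently,

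$$h(\mathbf x^K)\ge\delta(\bar z^K-\epsilon)-\frac1M\ge\frac{2\cdot10^{-8}}{\alpha^2K}$$

and the claim follows from $C_f\le14$. □

The term $\frac12\|\mathbf u\|^2$ stops the lossless block from returning repeatedly to the same few coordinates. The charging cost depends only on the total load and has no such term, so it requires a different construction.

## III. Vehicle Charging Problem

Vehicle $n$ is connected during an interval of the $T$ time slots, charges at a rate of at most $\bar p_n$, and needs energy $B_n$. Its profile $\mathbf p_n$ vanishes outside the interval, and satisfies $0\le p_n(t)\le\bar p_n$ and $\sum_tp_n(t)=B_n$. Given the base load $d(t)$, the aggregator minimizes

$$H(\mathbf p):=\sum_{t=1}^T\Big(d(t)+\sum_{n=1}^Np_n(t)\Big)^2.\tag{8}$$

With $f=H$, iteration (1) is the asynchronous protocol of [3]. The slots are ranked by current total load, and each vehicle responds by filling its slots in that order. Ties in the ranking may be broken arbitrarily.

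Given $\alpha$ and $K$, define

$$m:=\lceil\alpha^{-2}\rceil,\quad J:=m^2,\quad M:=m\big(2J(K+1)+1\big),\quad\rho:=\frac1{200\alpha m},\quad\eta:=\frac2{\alpha K+2}$$

and the thresholds $\delta_j:=\eta/10+10\eta j/J$ for $j=1,\ldots,J$. The horizon consists of the consecutive intervals

$$\mathcal E_J,\ldots,\mathcal E_1,\ \mathcal C,\ \mathcal L_1,\ldots,\mathcal L_J .$$

The *core* $\mathcal C$ has $m$ slots, and every other interval has $M$. The fleet comprises $2J+1$ groups of $R$ vehicles. The rates and energies below are group totals.

| Group | Connection interval | Rate | Energy |
|---|---|---|---|
| core | $\mathcal C$ | $1$ | $1$ |
| early $j$ | $\mathcal E_j\cup\cdots\cup\mathcal E_1\cup\mathcal C$ | $\rho/J$ | $m\rho/J$ |
| late $j$ | $\mathcal C\cup\mathcal L_1\cup\cdots\cup\mathcal L_j$ | $\rho/J$ | $jM\rho/J$ |

The core group picks its cheapest slot. An early group selects its $m$ cheapest slots, and a late group skips its $m$ most expensive ones.

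Let $\mathbf u$ be the profile of the core group, $\mathbf a_j$ that of early group $j$, and $\mathbf q_j$ the unused capacity of late group $j$ over its interval. Each $\mathbf a_j$ and $\mathbf q_j$ is nonnegative and sums to $m\rho/J$. Let $\lambda(t)$ equal $-\delta_j$ on $\mathcal E_j$, zero on $\mathcal C$, and $\delta_j$ on $\mathcal L_j$. Choose $\mathbf d\ge\mathbf 0$ so that the total load is a constant plus

$$y(t):=\lambda(t)+u(t)-\frac{\mathbb I[t\in\mathcal C]}m+w(t),\qquad\mathbf w:=\sum_{j=1}^J(\mathbf a_j-\mathbf q_j).\tag{9}$$

The constant affects neither the rankings nor $h$, because the total energy is fixed. Initially, $\mathbf u$ is uniform on $\mathcal C$, while $\mathbf a_j$ and $\mathbf q_j$ occupy $m$ slots of $\mathcal E_j$ and $\mathcal L_j$, respectively.

**Lemma 2.** *This fleet has $4\le C_f\le5$ and $h(\mathbf p^0)\le1$. Moreover, every feasible $\mathbf p$ satisfies*

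$$h(\mathbf p)\ge\frac{\eta Z}5-\frac1K,\qquad Z:=\sum_{j=1}^J\sum_{t\in\mathcal C}\big(a_j(t)+q_j(t)\big).\tag{10}$$

*Proof.* The set of the core group has diameter $\sqrt2$, and every other group's set has diameter at most $\sqrt{2m}\,\rho/J$. Hence $4\le C_f\le4(1+2\rho\sqrt m)^2\le5$.

Up to an additive constant, $H$ equals $2\boldsymbol\lambda^\top\mathbf w+\|\mathbf y-\boldsymbol\lambda\|^2$. Since the $\delta_j$ increase with $j$ and exceed $\eta/10$,

$$\boldsymbol\lambda^\top\mathbf w\ge-\frac{2m\rho}J\sum_j\delta_j+\frac{\eta Z}{10}.$$

Equality holds, with $Z=0$, if each $\mathbf a_j$ is supported on $\mathcal E_j$ and each $\mathbf q_j$ on $\mathcal L_j$. This shows that $h(\mathbf p^0)\le2m\rho^2/J\le1$. Spreading $\mathbf u$, $\mathbf a_j$, and $\mathbf q_j$ uniformly over $\mathcal C$, $\mathcal E_j$, and $\mathcal L_j$ gives $\|\mathbf y-\boldsymbol\lambda\|^2=2\rho^2/M\le1/K$, which proves (10). □

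## IV. Charging over Unequal Links

**Proposition 3.** *There is an absolute constant $c>0$ for which the following holds. Let $0<\alpha\le c$ and $K\ge1/(c\alpha^5)$. Run (1) with $\gamma_k=2/(\alpha k+2)$ on the fleet of Section III, with $R$ large enough.*

*(i) If all updates succeed with probability $2\alpha$, then $\mathbb E[h(\mathbf p^K)]\le21/(\alpha K)$.*

*(ii) If the core vehicles instead become lossless from round $K_0:=\lceil K/2\rceil$ on, and nothing else changes, then $h(\mathbf p^K)\ge c/(\alpha^2K)$ with probability at least 0.9.*

Part (i) follows from Proposition 1 and Lemma 2. The next two subsections prove part (ii). Constants in $\mathcal O(\cdot)$ and $\Omega(\cdot)$ are absolute, and $o(\cdot)$ refers to $c\to0$, uniformly over the admissible $\alpha$ and $K$. In particular, $\eta=o(m^{-2})$ and $1/K=o(\eta)$.

It suffices to study averaged trajectories. There are finitely many sequences of $K$ rankings, and each determines averaged loads that do not depend on $R$. Let $\mu>0$ be the smallest nonzero difference between two such loads in the same round. By Lemma 1, with probability at least 0.9, all actual loads are within $\mu/3$ of the averaged ones, and the final costs differ by at most $1/K$. On this event, each broadcast ranking also sorts the averaged loads. Henceforth all variables are averaged ones, and the bars are dropped.

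Let $t_k$ be the slot picked by the core group in round $k$. For $t\in\mathcal C$, let $J\phi^k(t)$ be the number of early groups selecting $t$ minus the number of late groups skipping it.

By the choice of $M$, every $\mathcal E_j$ and $\mathcal L_j$ always contains $m$ slots where $w(t)=0$. Also, $\mathbf w$ is nonnegative on the early intervals and nonpositive on the late ones. Early group $j$ therefore selects a core slot if $y^k(t)<-\delta_j$, and does not if $y^k(t)>-\delta_j$. Late group $j$ behaves symmetrically. Thus $\phi^k(t)y^k(t)\le0$, with $\phi^k(t)=0$ whenever $|y^k(t)|\le\eta/10$, and

$$|\phi^k(t)-\Phi(y^k(t))|\le\frac1J,\qquad\Phi(y):=-\operatorname{sign}(y)\min\Big\{1,\frac{\max\{|y|-\eta/10,\,0\}}{10\eta}\Big\}.\tag{11}$$

Since all groups follow the same ranking, $y^k(t)>y^k(t')$ implies $\phi^k(t)\le\phi^k(t')$.

From now on, vectors are restricted to $\mathcal C$. With $\beta_k:=2\alpha\gamma_k=4/(k+2/\alpha)$, recursion (3) reads

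$$\mathbf w^{k+1}=(1-\beta_k)\mathbf w^k+\beta_k\rho\,\boldsymbol\phi^k,\qquad\mathbf u^{k+1}=(1-\theta_k)\mathbf u^k+\theta_k\mathbf e_{t_k}\tag{12}$$

where $\theta_k=\beta_k$ for $k<K_0$, and $\theta_k=\gamma_k$ afterward. The *spread* of $\mathbf y^k$ is its largest entry minus its smallest. Its mean $\nu_k$ equals that of $\mathbf w^k$, so

$$\nu_{k+1}=(1-\beta_k)\nu_k+\frac{\beta_k\rho}m\sum_{t\in\mathcal C}\phi^k(t).\tag{13}$$

### A. Before the Repair

While the links are equally reliable, the core becomes nearly flat.

**Lemma 3.** *For all $t\in\mathcal C$, it holds that $|y^{K_0}(t)|=o(\eta)$ and $|u^{K_0}(t)-1/m|=o(m^{-2})$.*

*Proof.* For $k<K_0$, (12) gives

$$y^{k+1}(t)=(1-\beta_k)y^k(t)+\beta_k\big(\mathbb I[t=t_k]-1/m+\rho\phi^k(t)\big)$$

with $\mathbf y^0=\mathbf 0$. It is shown by induction that, for $1\le k\le K_0$, the spread is at most $2\beta_{k-1}$ and $|\nu_k|\le3\beta_{k-1}$. Both bounds hold for $k=1$. Note that $(1-\beta_k)\beta_{k-1}\le\beta_k$.

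If $y^k(t)>y^k(t')$, then $t\ne t_k$ and $\phi^k(t)\le\phi^k(t')$. The next value of $y(t)-y(t')$ is then at most $2(1-\beta_k)\beta_{k-1}\le2\beta_k$. If $y^k(t)\le y^k(t')$, that value is at most $\beta_k(1+2\rho)\le2\beta_k$.

If $\nu_k>2\beta_{k-1}$, all entries of $\mathbf y^k$ are positive, and (13) gives $\nu_{k+1}\le(1-\beta_k)\nu_k\le3\beta_k$. Otherwise, $\nu_{k+1}\le2\beta_k+\beta_k\rho\le3\beta_k$. The lower bound is symmetric, which completes the induction.

Thus $|y^k(t)|\le20/k$, proving the first claim. It also follows that $\boldsymbol\phi^k=\mathbf 0$ for $k_1\le k<K_0$, where $k_1:=\lceil200/\eta\rceil=\mathcal O(\alpha K)$. Since $|w^{k_1}(t)|\le\rho\le\alpha$,

$$|w^{K_0}(t)|\le\alpha\prod_{k=k_1}^{K_0-1}(1-\beta_k)\le\alpha\Big(\frac{k_1+2/\alpha}{K_0+2/\alpha}\Big)^4=\mathcal O(\alpha^5).$$

The second claim now follows from (9). □

### B. After the Repair

For $K_0\le k<K$, it holds that $\eta\le\gamma_k\le2\eta$ and $\beta_k\rho=\gamma_k/(100m)$. Combining (9), (11), and (12) yields

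$$y^{k+1}(t)=y^k(t)+\gamma_k\Big(\mathbb I[t=t_k]-\frac1m+\frac{\Phi(y^k(t))}{100m}\Big)+\varepsilon^k(t)\tag{14}$$

where

$$|\varepsilon^k(t)|\le\beta_k|y^k(t)|+\gamma_k|u^k(t)-1/m|+\gamma_k/m^3.\tag{15}$$

The next lemma shows that the core group locks into a cycle through all its slots. The weak feedback $\Phi$ supplied by the other vehicles is what keeps the order fixed.

**Lemma 4.** *For $K_0\le i,i'<K$, it holds that $t_i=t_{i'}$ if and only if $i\equiv i'\pmod m$. Moreover, $\varepsilon^i(t)=o(\eta/m^2)$ for all such $i$ and all $t\in\mathcal C$.*

*Proof.* The induction hypothesis at time $k$ is that the first claim holds for the rounds before $k$, and that at all times in $[K_0,k]$ the spread is at most $3\eta$ and the mean lies in $[-4\eta,4\eta]$. Lemma 3 provides the case $k=K_0$. Assume the hypothesis at some $k<K$.

*Step 1: The residuals are small.* Let $K_0\le l\le k$. The pick of round $i\in[K_0,l)$ has weight $\gamma_i\prod_{i<i'<l}(1-\gamma_{i'})$ in $\mathbf u^l$. These weights are nondecreasing in $i$ and at most $2\eta$. The picks of any two slots alternate, so their total weights differ by at most $2\eta$. Together with Lemma 3, this gives $|u^l(t)-1/m|=o(m^{-2})$. Since $|y^l(t)|\le7\eta$, (15) gives $\varepsilon^l(t)=o(\eta/m^2)$.

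Let $\epsilon=o(\eta/m^2)$ bound all these $2|\varepsilon^l(t)|$, as well as the differences $\gamma_l-\gamma_{l+1}=\mathcal O(\eta^2)$. Over at most $m$ rounds, the terms of (14) other than the picks change the difference of two loads by at most

$$\eta/25+m\epsilon\le\eta/20.\tag{16}$$

*Step 2: The next pick continues the cycle.* Suppose first that $k<K_0+m$. By Lemma 3 and (16), every slot picked since $K_0$ has a higher load than every slot not yet picked. Hence $t_k$ is a new slot.

Now let $k\ge K_0+m$. Fix $i\in[k-m,k-2]$, and define $D_l:=y^l(t_{i+1})-y^l(t_i)$. It will be shown that $D_k>0$. By (11), the map $y\mapsto y+\gamma_l\Phi(y)/(100m)$ is increasing, with slope at least $1-1/(500m)$.

Slot $t_i$ is the cheapest in round $i$. Thus $D_i\ge0$, and so $D_{i+1}\ge-\gamma_i-\epsilon$. Slot $t_{i+1}$ is the cheapest in round $i+1$, so $D_{i+1}\le0$. Therefore

$$D_{i+2}\ge D_{i+1}+\gamma_{i+1}+\frac{\gamma_{i+1}\Delta}{100m}-\epsilon,\qquad\Delta:=\Phi(y^{i+1}(t_{i+1}))-\Phi(y^{i+1}(t_i))\ge0 .$$

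If $D_{i+1}\ge-\eta/2$, then $D_{i+2}\ge\eta/2-\epsilon$. Otherwise, the two loads lie in $[-7\eta,7\eta]$ and differ by more than $\eta/2$. Then (11) gives $\Delta\ge(\eta/2-\eta/5)/(10\eta)=0.03$, and so $D_{i+2}\ge3\cdot10^{-4}\eta/m-3\epsilon$. In both cases,

$$D_{i+2}\ge2\cdot10^{-4}\,\eta/m .$$

Neither slot is picked in rounds $i+2,\ldots,k-1$. In those rounds, $D_{l+1}\ge(1-\frac1{500m})D_l-\epsilon$ as long as $D_l\ge0$. There are fewer than $m$ of them and $m\epsilon=o(\eta/m)$, so $D_l$ stays positive up to $l=k$.

Since $i$ was arbitrary, $y^k(t_{k-m})<\cdots<y^k(t_{k-1})$. Hence $t_k=t_{k-m}$.

*Step 3: The bounds persist.* Take any $t\in\mathcal C$. Either it was picked in one of the last $m$ rounds, and was the cheapest then, or fewer than $m$ rounds have passed since time $K_0$, when the spread was $o(\eta)$. From that moment through round $k$, it has received at most one pick, of size at most $2\eta$. By (16), its load at time $k+1$ exceeds no other by more than $3\eta$.

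If $\nu_k>3\eta$, all entries of $\mathbf y^k$ are positive, and (13) gives $\nu_{k+1}\le\nu_k$. Otherwise, $\nu_{k+1}\le3\eta+\beta_k\rho\le4\eta$. The lower bound is symmetric. □

*Proof of Proposition 3(ii).* By Lemma 4 and (14), the load of a core slot falls by at least $0.9\eta/m$ in each round in which it is not picked. Consider the $m$ rounds following one of its picks. The load lies in $[-\eta/5,\eta/5]$ in at most $4m/9+1\le m/2$ of them. In the others, (11) gives $|\phi^k(t)|\ge1/100-1/J\ge1/200$.

Every core slot completes at least $K/(3m)$ such periods within $[K_0,K)$. Hence

$$\sum_{k=K_0}^{K-1}\sum_{t\in\mathcal C}|\phi^k(t)|\ge\frac{mK}{1200}.$$

No slot is both selected by an early group and skipped by a late group in the same round. The quantity $Z$ of (10) therefore obeys

$$Z^{k+1}=(1-\beta_k)Z^k+\frac{\gamma_k}{100m}\sum_{t\in\mathcal C}|\phi^k(t)| .$$

Because $\prod_{k=K_0}^{K-1}(1-\beta_k)\ge(1-8/K)^{K/2}=\Omega(1)$, it follows that $Z^K=\Omega(\eta K)=\Omega(1/\alpha)$. By (10), the error of the actual iterate is at least $\Omega(\eta/\alpha)-2/K=\Omega(1/(\alpha^2K))$. Taking $c$ small enough proves the claim. □

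### C. Avoiding the Slowdown

The extra factor can be avoided by departing from (1). Let the aggregator repeat the same ranking and step size throughout a frame of $\lceil1/\alpha\rceil$ rounds, and let each vehicle act only on the first copy it receives. A frame is then one iteration of (1), with independent success probabilities of at least $1-1/e>1/2$.

Proposition 1, applied to frames with $1/2$ in place of $\alpha$, bounds the expected error after $K\ge2/\alpha$ rounds by $\mathcal O((h(\mathbf p^0)+C_f)/(\alpha K))$. In the setting of Proposition 3(ii), plain retransmission thus outperforms the asynchronous protocol by a factor of order $1/\alpha$.

## V. Conclusions

When success probabilities are only known to be at least $\alpha$, the $\mathcal O(1/(\alpha^2K))$ guarantee of asynchronous Frank-Wolfe was shown to be tight for small $\alpha$ and large $K$. For quadratic programs over products of polytopes, this holds for all common step sizes and with constant probabilities, once $K\ge\alpha^{-3}$. For EV charging, it holds for the step size $2/(\alpha k+2)$ and a single repair of links, once $K$ exceeds a constant times $\alpha^{-5}$.

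The constants were not optimized. The instances grow with $K$ and use very large groups, so they make no statement about a fixed fleet as $K\to\infty$. It remains open whether the charging lower bound extends to time-invariant probabilities or to arbitrary step sizes.
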